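# Two-Layer Transformers Compute Universal Metric Embeddings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios, Debarnot and Dokmanić proved that a small probabilistic transformer can bi-Hölder embed any finite metric dataset into the space of univariate Gaussian mixtures. The number of mixture components is logarithmic in the dataset's metric capacity. Their argument rests on the Naor–Neiman embedding theorem and on a memorization theorem for deep networks. We give a short proof that invokes neither. At each scale, a coordinate of the embedding is a maximum of exponentially shifted distance functions, folded into the interval $[0,1/2]$. Memorylessness shows at once that this coordinate cannot concentrate, so no random partitions are needed. We use only two outside facts: the symmetric Lovász local lemma and the quantile formula for transport on the line. All bounds of the original theorem are recovered, and the network has depth two.

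## 1. Introduction

Data often arrive with a notion of distance and no useful coordinates. To learn from them, one looks for a *representation space* with room for many geometries, and for a *feature map* that respects distances and is cheap to evaluate. Kratsios, Debarnot and Dokmanić (2022), cited below as KDD, propose Gaussian mixtures on the line, with the transport metric of Delon and Desolneux (2020). Their feature maps are neural networks called probabilistic transformers.

Their main theorem, on deterministic fractional embeddings, shows that this choice works for every finite dataset once the metric $d$ is replaced by $d^\alpha$, where $1/2<\alpha<1$. The number of mixture components is logarithmic in the capacity of the dataset, and it stays bounded as $\alpha\to1$. This paper proves that theorem from first principles.

### 1.1 Where the Difficulty Lies

KDD first embed the dataset in Euclidean space by the theorem of Naor and Neiman (2012). They pass to measures by an isometry of Kloeckner (2010). They then implement the resulting map with the memorizing networks of Vardi et al. (2022), assembled by a result of Cheridito et al. (2021).

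The first step is the hard one. Naor and Neiman, building on Assouad (1983) and Abraham et al. (2008), carve the space into random clusters and estimate the probability that a small ball is cut. Their coordinates are truncated distances to cluster boundaries, multiplied by a second family of random variables. After showing that clusters are determined locally, they conclude with a ranked variant of the local lemma.

David and Snipes (2013) found a simpler, deterministic construction. Its dimension is polynomial in the doubling constant, so it does not give KDD's logarithmic bound. The recent embedding of Ryoo (2026) also has polynomial dimension, and concerns subsets of Hilbert space.

### 1.2 Summary of Contributions

We replace the partitions, the cutting estimates, the boundary distances and the random multipliers by one formula:

$$
g(x)=\operatorname{dist}\Big(\max_{z}\big(\min\{E_z,\lambda\}-d(x,z)\big),\ \mathbb Z\Big).
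$$

Here $z$ ranges over a net and the $E_z$ are independent exponential variables. That $g$ is Lipschitz, bounded and locally determined can be read off the formula. The one distributional fact we need, Lemma 3, takes a few lines. We also replace deep memorization by a single hidden layer that acts as a lookup table.

Several ingredients come from earlier work.

- The weighted sum over scales is Assouad's. The use of fine nets, widely spaced scales and the local lemma to separate a pair in half of the coordinates follows Abraham et al. and Naor and Neiman.
- Fixing one scale at a time appears in David and Snipes. Ryoo's Lemma 5 has the same shape as our Lemma 4 and also uses the ordinary local lemma, with sums of bump functions as the perturbation.
- Exponentially shifted distances, analysed through memorylessness, are due to Miller, Peng and Xu (2013). Filtser (2019) combines truncated shifts with the local lemma in doubling spaces. In those works the *maximizer* names a cluster.
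- Bounding a coordinate by composing it with a periodic function is familiar for linear functionals (Bartal et al., 2011).
- The passage from vectors to measures is Kloeckner's, as in KDD.

The step we have not found in the literature is to use the folded *value* of the maximum as the coordinate itself.

## 2. Geometric Background

Throughout, $(\mathcal X,d)$ is a metric space and $\mathcal X_n=\{x_1,\dots,x_n\}$ is a subset with $n\ge2$ points. Balls are taken inside $\mathcal X_n$.

### 2.1 Metric Capacity

The *capacity* $\kappa=\operatorname{cap}(\mathcal X_n)$ is the largest number of pairwise disjoint open balls of radius $r/5$ contained in an open ball of radius $r$, over all centres and all $r>0$. A set is *$t$-separated* if its distinct points are at distance at least $t$.

### 2.2 Transport Between Gaussian Mixtures

Let $\mathcal{GM}_2(\mathbb R)$ be the set of finite mixtures of Gaussians on $\mathbb R$. As in KDD, zero variances are allowed. The Wasserstein distance $\mathcal W_2(\mathbb P,\mathbb Q)$ is the infimum of $(\mathbb E|U-V|^2)^{1/2}$ over couplings $(U,V)$ of $\mathbb P$ and $\mathbb Q$. In terms of quantile functions (Villani, 2003, Theorem 2.18),

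$$
\mathcal W_2(\mathbb P,\mathbb Q)^2=\int_0^1|Q_{\mathbb P}(t)-Q_{\mathbb Q}(t)|^2\,dt. \tag{1}
$$

The distance $\mathcal{MW}_2$ restricts the infimum to couplings that are Gaussian mixtures. Any coupling of two finitely supported measures is a finite mixture of point masses, so $\mathcal{MW}_2=\mathcal W_2$ on such measures.

## 3. The Probabilistic Transformer Model

A *probabilistic transformer* (PT) with $K$ components reads a point $x\in\mathcal X$ through its vector $u$ of distances to finitely many landmarks. ReLU networks $\mathcal{NN}_1,\dots,\mathcal{NN}_K$ compute pairs $(\mu_i,\sigma_i)=\mathcal{NN}_i(u)$, and one more ReLU network computes $w=\mathcal{NN}_w(u)\in\mathbb R^K$. The output is

$$
T(x)=\sum_{i=1}^K\operatorname{softmax}(w)_i\,N(\mu_i,\sigma_i^2).
$$

The *depth* of $T$ is the largest number of affine layers in any of these networks, and its *width* is the largest layer size. Its *effective dimension* is $d_T=2K$.

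## 4. Main Result

**Theorem 1 (Deterministic Fractional Embeddings by Two-Layer Transformers).** *There is an absolute constant $C$ with the following property. For every $\mathcal X_n\subseteq\mathcal X$ as above and every $1/2<\alpha<1$, some PT $T:\mathcal X\to\mathcal{GM}_2(\mathbb R)$ satisfies, for all $x,y\in\mathcal X_n$,*

$$
d(x,y)^\alpha\le \mathcal W_2(T(x),T(y))=\mathcal{MW}_2(T(x),T(y))\le C\Big(\frac{\log_2\kappa}{1-\alpha}\Big)^{3/2}d(x,y)^\alpha .
$$

*It has $K=\lceil180\log_2\kappa\rceil$ components, depth $2$, width $\max\{n,K\}$, and at most $3nK$ nonzero parameters.*

Table 1 compares these bounds with the explicit bounds of KDD (their Section 4.1 and Appendix A). Since $1\le\log_2\kappa\le12\log\kappa$ and $3/2<1+\alpha$, Theorem 1 implies each of them.

| | KDD | Theorem 1 |
|---|---|---|
| Distortion | $\big\lceil C\big(\frac{12\log\kappa}{1-\alpha}\big)^{1+\alpha}\big\rceil$ | $C\big(\frac{\log_2\kappa}{1-\alpha}\big)^{3/2}$ |
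| Effective dimension $d_T$ | $2\lceil12C\alpha^{-1}\log\kappa\rceil$ | $2\lceil180\log_2\kappa\rceil$ |
| Depth | $O\big(n^{3/2}\sqrt{\log n}\,\big(1+\frac{\log A}{\log n}\big)\big)$ | $2$ |
| Width | $\max\{d_T,\ n(n-1)+12\}$ | $\max\{d_T/2,\ n\}$ |

*Table 1: Distortion and network size. Here $A$ is the ratio of the largest to the smallest positive distance in $\mathcal X_n$.*

**Remark (Which Pairs Are Covered).** KDD's statement is printed with the two points ranging over $\mathcal X$, while their abstract and proof concern $\mathcal X_n$. The latter is the intended reading. Indeed, if $\mathcal X$ is infinite and all nonzero distances equal $1$, every PT is constant off its landmarks, so no lower bound can hold on all of $\mathcal X$.

## 5. Outline of the Proof

The proof consists of five lemmas, all proved in Appendix A. Write

$$
s=\log_2\kappa,\qquad \varepsilon=1-\alpha,\qquad \langle t\rangle=\operatorname{dist}(t,\mathbb Z).
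$$

Capacity enters only through a standard count.

**Lemma 2 (Packing).** *We have $s\ge1$. If $M\ge2$ is a power of two, a $t$-separated subset of a closed ball of radius $Mt$ has at most $M^s$ points.*

The next lemma takes the place of random partitions. Its bound does not depend on the number of variables.

**Lemma 3 (Key Lemma: Folded Maxima Do Not Concentrate).** *Let $E_1,\dots,E_m$ be independent exponential variables of mean one, let $a_1,\dots,a_m\in\mathbb R$, and put $H=\max_j(E_j-a_j)$. Every interval $I$ satisfies $\Pr(\langle H\rangle\in I)\le4|I|$.*

Let $q$ be the least power of two with $q\ge2^{15}(s/\varepsilon)^{1/8}$. In particular,

$$
q\ge2^{15},\qquad s\le q^8,\qquad 1/\varepsilon\le q^8. \tag{2}
$$

Set $\lambda=sq$ and $K=\lceil180s\rceil$. Equip $\mathbb R^K$ with the norm $\|v\|=\big(\frac1K\sum_iv_i^2\big)^{1/2}$.

The key lemma lets us perturb a Lipschitz map so that it separates all pairs at one scale.

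**Lemma 4 (Separating One Scale).** *Let $r>0$ and give $\mathcal X_n$ the metric $\rho=d/r$. For every $(1/\varepsilon)$-Lipschitz map $\Phi:\mathcal X_n\to\mathbb R^K$ there is a $1$-Lipschitz map $g:\mathcal X_n\to[0,1/2]^K$ such that $\Psi=\Phi+g$ satisfies*

$$
\|\Psi(x)-\Psi(y)\|\ge2/q\qquad\text{whenever }\ 3\lambda\le\rho(x,y)\le3\lambda q^2 .
$$

Applying this from coarse scales to fine ones gives the case of the Naor–Neiman theorem that we need.

**Lemma 5 (Separating All Scales).** *There is a map $f:\mathcal X_n\to\mathbb R^K$ such that, for all $x,y\in\mathcal X_n$,*

$$
d(x,y)^\alpha\le\|f(x)-f(y)\|\le\frac{6sq^4}{\varepsilon}\,d(x,y)^\alpha .
$$

**Lemma 6 (Two Layers Suffice).** *For every $f:\mathcal X_n\to\mathbb R^K$ there is a PT $T$ with $K$ components, depth $2$, width $\max\{n,K\}$ and at most $3nK$ nonzero parameters such that, for all $x,y\in\mathcal X_n$,*

$$
\mathcal W_2(T(x),T(y))=\mathcal{MW}_2(T(x),T(y))=\|f(x)-f(y)\|.
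$$

**Proof of Theorem 1.** Apply Lemma 6 to the map of Lemma 5. Since $q\le2^{16}(s/\varepsilon)^{1/8}$, the distortion $6sq^4/\varepsilon$ is at most $2^{67}(s/\varepsilon)^{3/2}$. ∎

## 6. Limitations and Possible Improvements

The numerical constants were chosen to be easy to check and are far from optimal. The orders of the distortion and dimension in Lemma 5 already follow from Naor and Neiman, so only its proof is new. Naor and Ren (2026, Conjecture 14) conjecture that distortion $O(s^\alpha/\sqrt\varepsilon)$ is possible in dimension $O(s/\alpha)$. Our argument does not reach that bound.

As in KDD, the guarantee concerns the given dataset, and all mixture components are point masses. We do not address generalization to new points, nor KDD's separate theorems on PAC-type and multivariate embeddings.

## Appendix A. Proof Details

We use the symmetric local lemma of Erdős and Lovász (1975) in the following form (Alon and Spencer, 2016, Corollary 5.1.2).

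> **Local lemma.** Consider finitely many events, each determined by a specified subset of a finite family of independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $\Delta$ events, itself included. If $ep\Delta\le1$, then with positive probability none of the events occurs.

### A.1 Proofs of the Preliminary Lemmas

**Proof of Lemma 2.** Take a $t$-separated subset of a closed ball of radius $2t$. The open balls of radius $t/2$ about its points are disjoint and lie in the concentric open ball of radius $5t/2$. So the subset has at most $\kappa$ points. Any two points at distance $t$ form such a subset, whence $\kappa\ge2$.

Taking the subset maximal shows that, for every $t$, each closed ball of radius $2t$ is covered by at most $\kappa$ closed balls of radius $t$. If $M=2^j$, a closed ball of radius $Mt$ is therefore covered by at most $\kappa^{j-1}$ closed balls of radius $2t$. Its $t$-separated subsets have at most $\kappa^j=M^s$ points. ∎

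**Proof of Lemma 3.** The maximum is almost surely attained at a unique index. Condition on this index being $j$ and on all $E_i$ with $i\ne j$. This only requires $E_j$ to exceed a fixed threshold. By memorylessness, the conditional density of $H$ is $e^{-(t-b)}$ on $[b,\infty)$ for some real $b$.

The set $\{t:\langle t\rangle\in I\}$ meets each interval $[b+k,b+k+1)$ in measure at most $2|I|$. Its conditional probability is therefore at most $2|I|\sum_{k\ge0}e^{-k}\le4|I|$. Now average over the conditioning. ∎

### A.2 Proofs of the Embedding Lemmas

**Proof of Lemma 4.** All distances in this proof refer to $\rho$. Lemma 2 is unaffected by the rescaling.

**Step 1: The random map.** Let $Y$ be a maximal $q^{-10}$-separated subset of $\mathcal X_n$. By (2), $10\lambda q^2\le q^{12}$. Lemma 2 then gives

$$
\#\{z\in Y:\rho(u,z)\le10\lambda q^2\}\le q^{22s}\qquad(u\in Y). \tag{3}
$$

Take independent mean-one exponential variables $E_{i,z}$, for $1\le i\le K$ and $z\in Y$, and define

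$$
g_i(x)=\Big\langle\max_{z\in Y}\big(\min\{E_{i,z},\lambda\}-\rho(x,z)\big)\Big\rangle .
$$

Each $g_i$ is $1$-Lipschitz with values in $[0,1/2]$. Thus $g=(g_1,\dots,g_K)$ is $1$-Lipschitz for every outcome.

At a point $u\in Y$, the term $z=u$ is nonnegative, while the terms with $\rho(u,z)>\lambda$ are negative. So the maximum defining $g_i(u)$ may be restricted to

$$
Y_u=\{z\in Y:\rho(u,z)\le\lambda\}.
$$

For fixed $i$, the probability that $E_{i,z}>\lambda$ for some $z\in Y_u$ is at most $q^{22s}e^{-\lambda}=(q^{22}e^{-q})^s\le1/q$. Outside this event, truncation does not affect the restricted maximum. By Lemma 3, every interval $I$ satisfies

$$
\Pr(g_i(u)\in I)\le4|I|+1/q. \tag{4}
$$

**Step 2: Separating pairs in the net.** For each pair $u,v\in Y$ with $2\lambda<\rho(u,v)\le4\lambda q^2$, let $A_{uv}$ be the event that $\|\Psi(u)-\Psi(v)\|<3/q$.

The sets $Y_u$ and $Y_v$ are disjoint, so $g_i(u)$ and $g_i(v)$ are independent. Conditioning on $g_i(v)$ and applying (4) to an interval of length $10/q$ gives

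$$
\Pr\big(|\Psi_i(u)-\Psi_i(v)|<5/q\big)\le41/q\qquad(1\le i\le K).
$$

These $K$ events are independent. Since $5^2/2>3^2$, the event $A_{uv}$ forces at least half of them to occur. A union bound over sets of coordinates, together with $164\le\sqrt q$, gives

$$
\Pr(A_{uv})\le2^K(41/q)^{K/2}=(164/q)^{K/2}\le q^{-K/4}\le q^{-45s}.
$$

The event $A_{uv}$ is determined by the variables $E_{i,z}$ with $z\in Y_u\cup Y_v$. If $A_{u'v'}$ shares one of them, then one of $u',v'$ is within $2\lambda$ of one of $u,v$. Both $u'$ and $v'$ are then within $2\lambda+8\lambda q^2\le10\lambda q^2$ of $u$. By (3), there are at most $q^{44s}$ such pairs.

As $e\,q^{-45s}q^{44s}\le1$, the local lemma provides an outcome in which no $A_{uv}$ occurs. Fix this outcome.

**Step 3: Passing to all pairs.** Suppose that $3\lambda\le\rho(x,y)\le3\lambda q^2$. Choose $u,v\in Y$ within $q^{-10}$ of $x,y$ respectively. Then $u,v$ is one of the pairs in Step 2. The Lipschitz constant of $\Psi$ is at most $1+1/\varepsilon\le2q^8$, so

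$$
\|\Psi(x)-\Psi(y)\|\ge3/q-4q^8q^{-10}\ge2/q. \qquad ∎
$$

**Proof of Lemma 5.** By homogeneity, assume that $\mathcal X_n$ has diameter $1$. Put $r_k=q^{-2k}$ for $k\ge0$.

**Step 1: Adding the scales in turn.** Starting from $F_0=0$, we construct maps $F_k:\mathcal X_n\to\mathbb R^K$ whose Lipschitz constants with respect to $d$ satisfy

$$
\operatorname{Lip}(F_k)\le(1+1/\varepsilon)\,r_k^{-\varepsilon}. \tag{5}
$$

Given $F_{k-1}$, let $\Phi=r_k^{-\alpha}F_{k-1}$. With respect to $d/r_k$, its Lipschitz constant is at most $(1+1/\varepsilon)q^{-2\varepsilon}$. This is at most $1/\varepsilon$, because $q^{2\varepsilon}\ge e^\varepsilon\ge1+\varepsilon$. Lemma 4 with $r=r_k$ supplies a map $g^{(k)}$, and we set

$$
F_k=r_k^\alpha(\Phi+g^{(k)})=F_{k-1}+r_k^\alpha g^{(k)}.
$$

This map satisfies (5), and

$$
\|F_k(x)-F_k(y)\|\ge2r_k^\alpha/q\qquad\text{whenever }\ 3\lambda r_k\le d(x,y)\le3\lambda r_{k-1}. \tag{6}
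$$

Since $\alpha>1/2$, we have $r_{k+1}^\alpha\le r_k^\alpha/q$. So $F=\lim_kF_k$ exists, and every coordinate of $F-F_k$ lies between $0$ and $\frac12\sum_{j>k}r_j^\alpha\le r_{k+1}^\alpha$. Consequently,

$$
\|(F-F_k)(x)-(F-F_k)(y)\|\le r_{k+1}^\alpha\le r_k^\alpha/q. \tag{7}
$$

**Step 2: The two bounds.** Let $t=d(x,y)\in(0,1]$. For the upper bound, choose $k\ge0$ with $r_{k+1}<t\le r_k$. By (5) and (7),

$$
\|F(x)-F(y)\|\le(1+1/\varepsilon)\,r_k^{-\varepsilon}t+r_{k+1}^\alpha\le(2+1/\varepsilon)\,t^\alpha\le\frac2\varepsilon\,t^\alpha .
$$

For the lower bound, choose instead $k\ge1$ with $3\lambda r_k\le t<3\lambda r_{k-1}$. By (6) and (7),

$$
\|F(x)-F(y)\|\ge\frac{r_k^\alpha}{q}\ge\frac1q\Big(\frac{t}{3\lambda q^2}\Big)^\alpha\ge\frac{t^\alpha}{3sq^4}.
$$

Take $f=3sq^4F$. ∎

### A.3 Construction of the Transformer

**Proof of Lemma 6.** Choose $B>2\max_{i,x}|f_i(x)|$ and put $\mu_i(x)=f_i(x)+iB$. Then $\mu_1(x)<\dots<\mu_K(x)$ for each $x\in\mathcal X_n$.

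Let $\gamma$ be the smallest positive distance in $\mathcal X_n$. Use $x_1,\dots,x_n$ as landmarks and define

$$
\mathcal{NN}_w\equiv0,\qquad \mathcal{NN}_i(u)=\Big(\sum_{l=1}^n\mu_i(x_l)\operatorname{ReLU}(1-u_l/\gamma),\ 0\Big).
$$

Each $\mathcal{NN}_i$ has two affine layers, $n$ hidden units and at most $3n$ nonzero parameters. The network $\mathcal{NN}_w$ has $K$ outputs and no nonzero parameters. This gives the stated size.

On the input $u=(d(x_j,x_l))_{l=1}^n$, the $l$-th hidden unit equals $1$ if $l=j$ and $0$ otherwise. Hence

$$
T(x)=\frac1K\sum_{i=1}^K\delta_{\mu_i(x)}\qquad(x\in\mathcal X_n).
$$

The quantile function of this measure equals $\mu_i(x)$ on $\big(\frac{i-1}K,\frac iK\big)$. By (1), for $x,y\in\mathcal X_n$,

$$
\mathcal W_2(T(x),T(y))^2=\frac1K\sum_{i=1}^K|\mu_i(x)-\mu_i(y)|^2=\|f(x)-f(y)\|^2 .
$$

Both measures are finitely supported, so $\mathcal{MW}_2$ agrees with $\mathcal W_2$. ∎

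## References

I. Abraham, Y. Bartal and O. Neiman. Embedding metric spaces in their intrinsic dimension. *SODA*, 363–372, 2008.

N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

Y. Bartal, B. Recht and L. J. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. *SODA*, 868–887, 2011.

P. Cheridito, A. Jentzen and F. Rossmannek. Efficient approximation of high-dimensional functions with neural networks. *IEEE Trans. Neural Netw. Learn. Syst.*, 2021.

G. David and M. Snipes. A non-probabilistic proof of the Assouad embedding theorem with bounds on the dimension. *Anal. Geom. Metr. Spaces*, 1:36–41, 2013. arXiv:1211.3223.

J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.*, 13(2):936–970, 2020.

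P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 609–627. North-Holland, 1975.

A. Filtser. On strong diameter padded decompositions. arXiv:1906.09783, 2019.

B. Kloeckner. A geometric study of Wasserstein spaces: Euclidean spaces. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 9(2):297–323, 2010.

A. Kratsios, V. Debarnot and I. Dokmanić. Small transformers compute universal metric embeddings. arXiv:2209.06788, 2022.

G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 196–203, 2013.

A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.*, 28(4):1123–1142, 2012.

A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

S.-Y. Ryoo. Improved Assouad embeddings for doubling subsets of Hilbert space. arXiv:2612.44237, 2026.

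G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
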